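# Who needs the labels? Independent Risk Minimization on pooled environments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent Risk Minimization (`IndRM`) seeks the direct causes of a target $Y$ among the sets of regressors whose residual is independent of them. Invariance methods pursue the same goal using several labeled environments. We ask what `IndRM` computes when such environments are pooled and the labels are lost. For arbitrary environments in which $Y$ has finite variance, and for almost all mixing weights, we determine exactly which sets have an independent residual in the pool. With two environments, at most three weights are exceptional for each set, and three can occur. If $Y$ has additive noise and the shifts are faithful, it follows that `IndRM` returns an invariant set, and that it returns the parents of $Y$ under the graphical condition known from labeled data. The proofs rest on a lower bound for the third derivative of the pooled heteroscedasticity in the mixing weight. For a covariate shift $\tau$ and a regression shift $\gamma$, and given accurate regression fits and a VC condition, it yields parent recovery from order $\tau^{-2}\gamma^{-4}$ observations. This order is optimal. In an example with shifts of size $\delta$, order $\delta^{-2}$ observations suffice with labels, while order $\delta^{-6}$ are needed without them.

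## 1 Introduction and Related Work

Many data sets are mixtures of experimental conditions, batches, or sites, with no record of which row came from where. The missing record matters for causal discovery, since comparing environments is one of the main ways to separate the causes of a target $Y$ from its effects. We show that, when $Y$ has additive noise, a method designed for a single environment makes this comparison implicitly.

The method is `IndRM`, introduced by Schur, Saengkyongam, and Peters [15]. It keeps the sets of regressors whose residual is independent of them, minimizes the risk among these, and then minimizes cardinality. It identifies the parents $\mathrm{PA}(Y)$ under a *no-backward* condition: no set containing a descendant of $Y$ has an independent residual. The condition holds generically in analytic model families that contain an identifiability witness, but it fails in linear Gaussian models. A footnote in [15] reports that `IndRM` had the lowest error on the Sachs protein data under an earlier protocol that pooled all experimental conditions, whereas it does poorly on a single condition. This suggests asking what pooling does to the family of residual-independent sets.

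With labels, Invariant Causal Prediction [12] tests whether a regression has the same function and the same noise law in every environment. Later methods choose the most predictive invariant set [13, 14]. Gu et al. [6] develop this approach nonparametrically and characterize the interventions under which it recovers $\mathrm{PA}(Y)$. The graphical condition in our Theorem 3.3(ii) is theirs.

Without labels, one can try to infer the environments [4], but Lin et al. [11] prove that invariant features cannot be learned from pooled data without further assumptions. Kumar et al. [10] obtain a positive result for causally sufficient linear Gaussian models with single-node interventions. They first recover the mixture components, using polynomially many observations. That route is closed to us, because a nonparametric mixture does not determine its components. Yang et al. [20] also work without labels. They enforce a constant mean squared error given the prediction, and recover the causal function under an orthogonality condition.

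Additive noise is known to identify causes outside finely tuned cases [1, 7, 9], and Huang et al. [8] observe in an example that merging data sets can destroy residual independence. These works do not characterize when independence survives pooling, or bound the dependence that appears when it does not. Following an independence constraint along a segment of mixtures is a device used by Boeken et al. [2] for faithfulness. The difficulty here is that the residual itself changes along the segment.

**Contributions.**

1. We characterize residual independence in a pool of arbitrary distributions for almost all weights, with a sharp bound of three exceptions for two environments (Theorem 3.2).
2. We deduce that unlabeled shifts of the children of $Y$ imply the no-backward condition, allowing arbitrary mechanisms and hidden variables away from $Y$ (Theorem 3.3). For Gaussian environments, `IndRM` returns exactly the sets selected with labels (Proposition 3.4).
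3. We give an explicit witness of residual dependence, bound its size, and obtain upper and lower sample size bounds that match in their dependence on the shifts (Section 4).

## 2 Pooled SCMs with Additive Noise in Y

We model the environment as an unobserved root $E$ with values in $[k]=\{1,\dots,k\}$, where $k\ge2$. Its law $\lambda$ lies in the open probability simplex $\Lambda$.

**Setting 1** (Pooled SCM). *Let $G$ be a DAG on $E,V_1,\dots,V_d,Y$ in which $E$ has no parents and is not a parent of $Y$. Let*
$$V_j:=f_j(\mathrm{PA}(V_j),U_j),\qquad Y:=f(\mathrm{PA}(Y))+\epsilon,$$
*where $E,U_1,\dots,U_d,\epsilon$ are independent, $\epsilon$ has mean zero and variance $\sigma^2$, and $\mathbb E[Y^2]<\infty$. We observe $Y$ and a set $\mathcal S\subseteq\{V_1,\dots,V_d\}$ containing $\mathrm{PA}(Y)$. We assume minimality: if $S\subseteq\mathcal S$ contains no descendant of $Y$ and determines $f(\mathrm{PA}(Y))$ almost surely, then $\mathrm{PA}(Y)\subseteq S$.*

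Minimality is the consequence of faithfulness used in [15, Lemma 3.2]. Let $P_e$ be the law of the observed variables given $E=e$. The data come from the pool $P_\lambda=\sum_e\lambda_eP_e$. We keep all mechanisms fixed and vary only $\lambda$.

For $S\subseteq\mathcal S$, write
$$m_{S,\lambda}(S)=\mathbb E_\lambda[Y\mid S],\qquad r_{S,\lambda}=Y-m_{S,\lambda}(S),\qquad R_\lambda(S)=\mathbb E_\lambda[r_{S,\lambda}^2].$$
A subscript $e$ refers to $P_e$. Following [15], let $\mathcal R(\lambda)$ be the family of sets with $r_{S,\lambda}\perp\!\!\!\perp S$ under $P_\lambda$, and let $\mathcal R_{\min}(\lambda)$ consist of its members of least risk. An `IndRM`-*set* is a member of $\mathcal R_{\min}(\lambda)$ of least cardinality. Let $\mathcal D$ be the family of sets $S\subseteq\mathcal S$ that contain a descendant of $Y$. The no-backward condition is $\mathcal R(\lambda)\cap\mathcal D=\emptyset$.

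There are two simple ways for residual independence to survive pooling. The environment may act only on the regressors, or only on the residual.

**Definition 2.1.** *A set $S$ is* residual-invariant *if $Y-g(S)\perp\!\!\!\perp(S,E)$ for some square-integrable $g(S)$. It is* regressor-invariant *if $S\perp\!\!\!\perp(Y-g(S),E)$ for some square-integrable $g(S)$.*

Neither property depends on $\lambda\in\Lambda$. Residual-invariance is the nonlinear form of the hypothesis tested in [12], and $\mathrm{PA}(Y)$ satisfies it. For the second type, let $Y=V_1+V_2+\epsilon$ with independent $V_1,V_2$, and let $E$ shift only the mean of $V_2$. Then $\{V_1\}$ is regressor-invariant but not residual-invariant.

## 3 Identifiability

The first two results hold for arbitrary distributions and use no causal structure. The starting point is that pooling creates heteroscedasticity whenever the regressors and the regression function both shift.

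**Lemma 3.1** (Cubic witness). *Let $Q_0,Q_1$ be laws of $(S,Y)$ under which $Y$ is square integrable. Let their $S$-marginals have densities $c_0,c_1$ with respect to a common measure, and total variation distance $\tau$. Write $m_t$ and $r_t$ for the regression function and residual under $Q_t=(1-t)Q_0+tQ_1$. With $A=\{c_1>c_0\}$, the function*
$$F(t):=\mathrm{Cov}_t\big(\mathbf 1_A(S),\,r_t^2\big)$$
*satisfies*
$$F'''(t)\ \ge\ 6\,\tau\;\mathbb E_t\big[(\partial_tm_t(S))^2\big],\qquad 0<t<1.$$

The function $F$ is a witness function in the sense of [15]: it vanishes whenever $r_t\perp\!\!\!\perp S$. If both shifts are present, Rolle's theorem allows it at most three zeros. A separate argument for $\tau=0$ completes the classification. Put
$$\Lambda_S:=\{\lambda\in\Lambda: S\in\mathcal R(\lambda)\}.$$

**Theorem 3.2** (Residual independence in a pool). *Let $P_1,\dots,P_k$ be laws of $(S,Y)$ under which $Y$ is square integrable.*

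- *(i) If $S$ is residual-invariant or regressor-invariant, then $\Lambda_S=\Lambda$.*
- *(ii) Otherwise, $\Lambda_S$ is relatively closed and Lebesgue-null. If $k=2$, it has at most three elements.*

To draw causal conclusions, we require that the shifts do not cancel.

**Assumption 1** (Faithful shifts). *For every $S\subseteq\mathcal S$: (a) if $S\perp\!\!\!\perp E$, then $S$ contains no descendant of $E$; (b) if $Y\perp\!\!\!\perp E\mid S$, then $S$ d-separates $Y$ and $E$ in $G$.*

This assumption does not depend on $\lambda$, and it permits backward additive-noise models inside every environment. Call a child of $Y$ a *root child* if it is not a descendant of another child of $Y$. Define the exceptional weights by
$$Z:=\bigcup\{\Lambda_S: S\in\mathcal D,\ \Lambda_S\ne\Lambda\}.$$
By Theorem 3.2, $Z$ is relatively closed and Lebesgue-null, and $|Z|\le3|\mathcal D|$ when $k=2$.

**Theorem 3.3** (Identifiability without labels). *Assume Setting 1 and Assumption 1, and let $\lambda\in\Lambda\setminus Z$.*

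- *(i) Every $S\in\mathcal R_{\min}(\lambda)$ is residual-invariant. In particular, the pooled regression on an `IndRM`-set has the same risk in every environment, and this risk is at most $\sigma^2$.*
- *(ii) If every root child of $Y$ is a child of $E$, then the no-backward condition holds and $\mathrm{PA}(Y)$ is the unique `IndRM`-set.*

*Proof.* If $S\notin\mathcal D$, then $\epsilon\perp\!\!\!\perp(S,\mathrm{PA}(Y),E)$. As in [15, Lemma 3.2], this gives
$$R_\lambda(S)=\sigma^2+\mathbb E_\lambda\big[\mathrm{Var}_\lambda(f(\mathrm{PA}(Y))\mid S)\big].\tag{1}$$
By minimality, the last term vanishes exactly when $\mathrm{PA}(Y)\subseteq S$. In that case the residual is $\epsilon$ and $S$ is residual-invariant. Since $\mathrm{PA}(Y)\in\mathcal R(\lambda)$, every member of $\mathcal R_{\min}(\lambda)$ has risk at most $\sigma^2$. This proves (i) for $S\notin\mathcal D$.

Now let $S\in\mathcal R(\lambda)\cap\mathcal D$. As $\lambda\notin Z$, the set $S$ has one of the two types in Definition 2.1. If it is regressor-invariant, it contains no descendant of $E$ by Assumption 1(a). Since it contains a descendant of $Y$, the target is not a descendant of $E$ either. Hence $(S,Y)\perp\!\!\!\perp E$, and $S$ is also residual-invariant. This completes (i).

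The same argument shows that every $S\in\mathcal R(\lambda)\cap\mathcal D$ satisfies $Y\perp\!\!\!\perp E\mid S$. Such a set contains a root child $C$ or a descendant of one. Under the hypothesis of (ii), the path $E\to C\leftarrow Y$ is then open given $S$, contradicting Assumption 1(b). Thus $\mathcal R(\lambda)\cap\mathcal D=\emptyset$, and (1) identifies $\mathrm{PA}(Y)$. □

For instance, `IndRM` fails in the model $Y=C^3+\epsilon$, $D=aY+\eta$ with Gaussian noises [15, Example 1]. Pool it with a copy in which a nonzero constant is added to $D$. This changes the mean of $D$ and exponentially tilts the law of $Y$ given any set containing $D$, so Assumption 1 holds. `IndRM` now returns $\{C\}$ for all but at most six weights.

### 3.1 Sharpness and Gaussian environments

The number three in Theorem 3.2 is attained, even under the assumptions of Theorem 3.3(ii).

**Example 1** (Three exceptional weights). Let $Y$ be a root distributed as $B+L$, where $B\sim\mathrm{Bernoulli}(1/3)$ and $L$ is an independent standard Laplace variable. The odds of $w(y):=\mathbb P(B=1\mid B+L=y)$ lie in $[1/(2e),e/2]$, so $|w-\frac12|<\frac25$. We can therefore define a binary child by
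$$\mathbb P(D=1\mid Y=y)=\tfrac12+\theta\big(w(y)-\tfrac12\big),$$
with $\theta=\frac54$ in the first environment and $\theta=-\frac54$ in the second. The pool has the same form, with $\theta=\frac54(2\lambda_1-1)$.

At $\lambda_1=0.9$, the pair $(D,Y)$ has the law of $(B,B+L)$. At $\lambda_1=0.1$, the pair $(1-D,Y)$ has this law. At $\lambda_1=0.5$, we have $D\perp\!\!\!\perp Y$. Hence $\{D\}\in\mathcal R(\lambda)$ at these three weights, and at the first two `IndRM` returns the child. Both the law of $D$ and the regression function vary with $\lambda$, so $\{D\}$ has neither type of invariance.

For Gaussian environments, the exceptional weights lie in an explicit set that depends only on $k$.

**Proposition 3.4** (Gaussian environments). *Assume Setting 1, with every $P_e$ a nondegenerate Gaussian law.*

- *(i) If $\lambda\in Z$, then $[k]$ contains two events that are independent under $\lambda$ and have probabilities in $(0,1)$. Thus $Z=\emptyset$ for $k\le3$, and equal weights are not exceptional when $k$ is prime.*
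- *(ii) Under Assumption 1 and for $\lambda\notin Z$, the family $\mathcal R_{\min}(\lambda)$ consists exactly of the risk minimizers among the sets with $Y\perp\!\!\!\perp E\mid S$.*

In this case, `IndRM` without labels has the same population output as risk minimization over invariant sets with labels. The graphical condition is also sharp for `IndRM`.

**Proposition 3.5** (Necessity of the graphical condition). *Suppose that all $V_j$ are observed and that some root child of $Y$ is not a child of $E$. Then there is a model on $G$ satisfying Setting 1 and Assumption 1 in which $\mathrm{PA}(Y)$ is not an `IndRM`-set for any $\lambda$.*

## 4 The Price of Missing Labels

We now quantify the dependence that pooling creates. Define the covariate shift and the regression shift of a set $S$ by
$$\tau_S:=\max_{i,j}\mathrm{TV}(P_i^S,P_j^S),\qquad \gamma_S:=\inf_g\max_e\mathbb E_e\big|m_{S,e}(S)-g(S)\big|.$$
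Let $c_e$ be the densities of the marginals $P_e^S$ with respect to a common measure. Let $A_{ij}=\{c_j>c_i\}$ be the corresponding Scheffé sets [5], and put
$$H_S(\lambda):=\max_{i<j}\big|\mathrm{Cov}_\lambda\big(\mathbf 1_{A_{ij}}(S),\,r_{S,\lambda}^2\big)\big|.$$

**Theorem 4.1** (Size of the witness). *Let $P_1,\dots,P_k$ be as in Theorem 3.2, and let $\lambda$ be uniform on $\Lambda$. For every $\eta>0$, with probability at least $1-3k^3\eta$,*
$$H_S(\lambda)\ \ge\ \frac{\eta^3}{36}\,\tau_S\,\gamma_S^2 .$$

The bound does not depend on the dimension of $S$ or on any smoothness of the distributions.

### 4.1 Algorithm

We modify the threshold variant of `IndRM` in [15] by screening for heteroscedasticity. Let $\mathcal C$ be a family of subsets of $\mathcal S$ that includes $\mathrm{PA}(Y)$. For each $S\in\mathcal C$, fix a class $\mathcal A_S$ of subsets of $\mathbb R^{|S|}$ and a regression estimate $\widehat m_S$ fitted on a separate pooled sample, on which we condition. From $n$ independent draws from $P_\lambda$, compute the residuals $\widehat r_S=Y-\widehat m_S(S)$, their mean square $\widehat R(S)$, and
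$$\widehat H(S):=\sup_{A\in\mathcal A_S}\big|\widehat{\mathrm{Cov}}\big(\mathbf 1_A(S),\widehat r_S^{\,2}\big)\big|.$$
Given a threshold $h$, keep the sets with $\widehat H(S)\le h$. Among these, keep those whose empirical risk is within $2h$ of the smallest. Return the remaining sets of least cardinality.

### 4.2 Sample complexity

**Assumption 2** (Estimation conditions). *For every $S\in\mathcal C$,*
$$\mathbb E_\lambda\big[(\widehat m_S(S)-m_{S,\lambda}(S))^2\big]\le\rho,\qquad \mathbb E_\lambda[\widehat r_S^{\,4}]\le M^2,$$
*and $\mathcal A_S$ is pointwise measurable with VC dimension at most $v$, where $v\ge1$. If $S\in\mathcal D$, then $\mathcal A_S$ contains the sets $A_{ij}$.*

For Gaussian environments, the sets defined by one quadratic inequality are a suitable class. Let $\kappa$ be the minimum of $\tau_S\gamma_S^2$ over $\mathcal C\cap\mathcal D$. Let $\Delta_R>0$ be the minimum of $R_\lambda(S)-\sigma^2$ over the sets in $\mathcal C\setminus\mathcal D$ that omit a parent. Empty minima are infinite.

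**Theorem 4.2** (Upper bound). *Assume Setting 1 and let $\eta,\beta\in(0,1)$. The following holds for all $\lambda$ outside a set of uniform probability at most $3k^3|\mathcal C\cap\mathcal D|\,\eta$. If Assumption 2 holds and*
$$h:=\frac{C_0|\mathcal C|}{\beta}\Big(M\sqrt{v/n}+\rho\Big)<\min\Big\{\frac{\eta^3\kappa}{72},\frac{\Delta_R}{4}\Big\},$$
*where $C_0$ is an absolute constant, then the algorithm returns exactly $\mathrm{PA}(Y)$ with probability at least $1-\beta$.*

With the other quantities fixed, order $\kappa^{-2}$ observations suffice, provided that $\rho$ is at most a small multiple of $\kappa$. No method improves on this order.

**Theorem 4.3** (Lower bound). *Let $a,b\in(0,1]$ and $\lambda\in\Lambda$. There are two models with $\mathcal S=\{D\}$, both satisfying Setting 1 and Assumption 1, with the following properties.*

- *(i) Model A has graph $E\to D\leftarrow Y$, and its mechanisms are linear Gaussian and do not depend on $\lambda$. In it, $\tau_{\{D\}}\asymp a$ and $\gamma_{\{D\}}\asymp b$ with absolute constants. Model B has graph $E\to D\to Y$.*
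- *(ii) If $n\le1/(2a^2b^4)$, every estimator of $\mathrm{PA}(Y)$ from $n$ pooled observations errs with probability at least $1/4$ in one of the models. This holds even if the pooled regression functions are known.*
- *(iii) With labels, $O\big(b^{-2}/(\lambda_1(1-\lambda_1))\big)$ observations distinguish the models with any fixed error probability.*

For $b\le a$, both models satisfy Assumption 2 with half-lines, the known regression functions, and an absolute constant $M$. Model A has $\kappa\asymp ab^2$ and $\Delta_R=\infty$. Model B has $\Delta_R\ge\frac9{16}ab^2$ and $\mathcal D=\emptyset$, so Theorem 4.2 excludes no weights for it. The two theorems therefore match at order $\tau^{-2}\gamma^{-4}$. Taking $a=b=\delta$ gives the comparison between $\delta^{-2}$ and $\delta^{-6}$.

## 5 Discussion and Future Work

In pooled data, residual independence combined with risk minimization enforces invariance. When the root children of $Y$ are shifted, the no-backward condition follows from the shifts for almost all weights, whatever the mechanisms inside each environment. Labels are then unnecessary for identification, although they can greatly reduce the required sample size.

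Our results are theoretical and assume that the mechanism of $Y$ is unchanged. Some Sachs conditions intervene on proteins that serve as targets, so the results suggest an explanation for the observation in [15] but do not establish one. The finite-sample bound concerns a variance screen rather than the kernel tests of [15], and we have not optimized its dependence on $k$ and $|\mathcal C|$. It would be interesting to find the analogue of Theorem 3.2 for location-scale noise, where heteroscedasticity is no longer a witness.

## A Proofs

### A.1 Proof of Lemma 3.1

Take the dominating measure $\mu$ to be the sum of the two $S$-marginals. Then $c_0+c_1=1$, and $c_t:=(1-t)c_0+tc_1\ge\min\{t,1-t\}$. Dots denote derivatives in $t$. The functions
$$c_t,\qquad a_t:=c_tm_t,\qquad b_t:=c_t\,\mathbb E_t[Y^2\mid S=\cdot\,]$$
are affine in $t$. Hence $\nu:=\dot a\,c_t-a_t\dot c$ does not depend on $t$, and $\dot m_t=\nu/c_t^2$.

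Put $w_t:=b_t-a_t^2/c_t=c_t\,\mathrm{Var}_t(Y\mid S=\cdot\,)$. Differentiation gives
$$\partial_t^2w_t=-\frac{2\nu^2}{c_t^3}=-2c_t\dot m_t^2,\qquad \partial_t^3w_t=\frac{6\dot c\,\nu^2}{c_t^4}=6\dot c\,\dot m_t^2 .$$
Since $a_0^2\le b_0$ and $a_1^2\le b_1$, the function $w_t$ and its first three derivatives are bounded by a multiple of $b_0+b_1\in L^1(\mu)$, locally uniformly in $t\in(0,1)$. We may therefore differentiate
$$F(t)=\int\big(\mathbf 1_A-Q_t(S\in A)\big)\,w_t\,d\mu$$
under the integral. The probability $Q_t(S\in A)$ is affine in $t$ with slope $\tau$, so
$$F'''(t)=6\int\big(\mathbf 1_A-Q_t(S\in A)\big)\,\dot c\;\dot m_t^2\,d\mu+6\tau\int c_t\dot m_t^2\,d\mu .$$
The first integrand is nonnegative, because $\dot c>0$ on $A$ and $\dot c\le0$ elsewhere. This proves the lemma. □

For later use, Jensen's inequality gives
$$F'''(t)\ge6\tau\,\Gamma(t)^2,\qquad\Gamma(t):=\mathbb E_t|\dot m_t(S)|=\int|\dot a-\dot c\,m_t|\,d\mu=\int\frac{|\nu|}{c_t}\,d\mu .\tag{2}$$
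The last expression shows that $\Gamma$ is convex.

### A.2 Proof of Theorem 3.2

**Lemma A.1** (Four points determine the segment). *In the setting of Lemma 3.1, suppose that $r_t\perp\!\!\!\perp S$ under $Q_t$ at four distinct points $t_1,\dots,t_4\in(0,1)$. Then, for every $t\in(0,1)$, the function $m_t-m_{1/2}$ is almost surely constant and $r_t\perp\!\!\!\perp S$ under $Q_t$.*

*Proof.* We first prove the claim about $m_t$.

*Case $\tau>0$.* The function $F$ has four zeros, so $F'''$ has a zero by Rolle's theorem. By (2), $\nu=0$ almost everywhere. Thus $m_t$ does not depend on $t$.

*Case $\tau=0$.* Now $m_t=m_0+t\Delta$ with $\Delta:=m_1-m_0$, and
$$\mathrm{Var}_t(Y\mid S)=(1-t)\mathrm{Var}_0(Y\mid S)+t\,\mathrm{Var}_1(Y\mid S)+t(1-t)\Delta(S)^2 .$$
This quadratic in $t$ is nonrandom at three values of $t$, so its coefficients are nonrandom. Hence $|\Delta(S)|=\delta$ almost surely for a constant $\delta$.

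Suppose that $\delta>0$ and that both events $\Omega_\pm=\{\Delta(S)=\pm\delta\}$ have positive probability. These probabilities do not depend on $t$, so
$$u_t^\pm(\xi):=\mathbb E_t\big[e^{i\xi(Y-m_0(S))}\mid\Omega_\pm\big]$$
is affine in $t$. Residual independence gives $e^{-i\xi\delta t}u_t^+(\xi)=e^{i\xi\delta t}u_t^-(\xi)$ at $t_1,\dots,t_4$. Put $\omega=\xi\delta$. For all small $\xi\neq0$, the numbers $u_{t_l}^-(\xi)$ are nonzero and the numbers $e^{2i\omega t_l}$ are distinct. Thus $t\mapsto u_t^+(\xi)/u_t^-(\xi)$ is a nonconstant Möbius map sending $t_l$ to $e^{2i\omega t_l}$. Möbius maps preserve cross-ratios, so, with $t_{lp}=t_l-t_p$,
$$\frac{\sin(\omega t_{12})\sin(\omega t_{34})}{\sin(\omega t_{13})\sin(\omega t_{24})}=\frac{t_{12}t_{34}}{t_{13}t_{24}}$$
for all small $\omega\ne0$. The terms of order $\omega^2$ give $t_{12}^2+t_{34}^2=t_{13}^2+t_{24}^2$. This is equivalent to $t_{14}t_{23}=0$, a contradiction. Hence $\Delta$ is constant.

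In both cases, $r_t$ differs from $W:=Y-m_{1/2}(S)$ by a constant. For bounded measurable $\varphi,\psi$, the function $\mathrm{Cov}_t(\varphi(S),\psi(W))$ is a polynomial in $t$ of degree at most two with four zeros. It therefore vanishes identically. □

*Proof of Theorem 3.2.* Either type of invariance gives $Y-g(S)\perp\!\!\!\perp S$ under every $P_\lambda$. Then $r_{S,\lambda}$ equals $Y-g(S)$ up to a constant, which proves (i).

For (ii), note that $m_{S,\lambda}=\sum_e\lambda_ec_em_{S,e}/\sum_e\lambda_ec_e$ is pointwise continuous in $\lambda$. By dominated convergence, so is the joint characteristic function of $(S,r_{S,\lambda})$ under $P_\lambda$. Hence $\Lambda_S$ is relatively closed.

Suppose that $\Lambda_S$ has positive measure, and fix $\lambda\in\Lambda$. Integration in polar coordinates around $\lambda$ yields a line through $\lambda$ that meets $\Lambda_S$ in infinitely many points. Apply Lemma A.1 to the segment in which this line meets the closed simplex. It gives $\lambda\in\Lambda_S$, so $\Lambda_S=\Lambda$. For $k=2$, the same conclusion follows as soon as $|\Lambda_S|\ge4$.

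It remains to show that $\Lambda_S=\Lambda$ forces one of the two types. Fix $\bar\lambda\in\Lambda$ and put $g=m_{S,\bar\lambda}$ and $W=Y-g(S)$. Lemma A.1, applied to the lines through $\bar\lambda$, gives $W\perp\!\!\!\perp S$ under every $P_\lambda$. For bounded measurable $\varphi,\psi$, the polynomial $\lambda\mapsto\mathrm{Cov}_\lambda(\varphi(S),\psi(W))$ therefore vanishes on the closed simplex. Its values at the vertices show that $W\perp\!\!\!\perp S$ in each environment. Its quadratic part shows that
$$\Big(\sum_ex_e\,\mathbb E_e[\varphi(S)]\Big)\Big(\sum_ex_e\,\mathbb E_e[\psi(W)]\Big)=0\qquad\text{whenever }\sum_ex_e=0 .$$
If a product of two linear forms vanishes on a vector space, one of the forms vanishes on it. If the first form vanishes for every $\varphi$, then $S$ has the same law in all environments and is regressor-invariant. Otherwise the second form vanishes for every $\psi$. Then $W$ has the same law in all environments, and $S$ is residual-invariant. □

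### A.3 Proofs of Proposition 3.4 and Proposition 3.5

We use the fact that a finite mixture of nondegenerate Gaussian laws, in any dimension, determines its mixing measure [19].

*Proof of Proposition 3.4.* (i) Choose $S$ with $\lambda\in\Lambda_S\ne\Lambda$. Given $S=s$, the pooled residual has law
$$\sum_e\mathbb P(E=e\mid S=s)\;\mathcal N\big(m_{S,e}(s)-m_{S,\lambda}(s),\,v_e\big),$$
with positive weights and constants $v_e>0$. By independence and continuity, this law is the same for all $s$. Each continuous function $m_{S,e}-m_{S,\lambda}$ therefore takes finitely many values, and so is constant. Thus, under $P_e$, the residual $r_{S,\lambda}$ is independent of $S$ and has a Gaussian law $N_e$. Independence in the pool now reads
$$\sum_e\lambda_e\,P_e^S\otimes N_e=\sum_{e,e'}\lambda_e\lambda_{e'}\,P_e^S\otimes N_{e'} .$$
Comparing mixing measures shows that the random elements $P_E^S$ and $N_E$ are independent. Neither is constant, since otherwise $S$ would have one of the two types of invariance. We obtain independent events $I,J\subseteq[k]$ with probabilities in $(0,1)$. The four cells they generate are nonempty, so $k\ge4$. Under equal weights, $|I||J|=k|I\cap J|$ with $0<|I|,|J|<k$, which is impossible for prime $k$.

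(ii) In Gaussian environments, every set with $Y\perp\!\!\!\perp E\mid S$ is residual-invariant and hence lies in $\mathcal R(\lambda)$. By Theorem 3.3(i), this subfamily of $\mathcal R(\lambda)$ contains $\mathcal R_{\min}(\lambda)$. The two families therefore have the same risk minimizers. □

*Proof of Proposition 3.5.* Take standard Gaussian noises and assignments that are linear in all parents, including $E$. Each independence in Assumption 1 is then equivalent to the vanishing of regression coefficients on $E$. These coefficients are the same as for a Gaussian root $E$. Since almost every linear Gaussian model on $G$ is faithful [16], we can choose nonzero edge coefficients for which Assumption 1 holds. Minimality holds by nondegeneracy.

Let $C$ be the root child that is not a child of $E$, and let $\theta\ne0$ be the coefficient of $Y$ in its assignment. Put $T=\mathrm{PA}(Y)\cup(\mathrm{PA}(C)\setminus\{Y\})$. Since $C$ is a root child, $T$ contains no descendant of $Y$, and so $(\epsilon,U_C)\perp\!\!\!\perp(T,E)$. The set $S=T\cup\{C\}$ generates the same $\sigma$-field as $(T,\theta\epsilon+U_C)$. As in [15, Example 1], its residual is $\epsilon-\mathbb E[\epsilon\mid\theta\epsilon+U_C]$. This residual is independent of $S$ and has variance below $\sigma^2$, for every $\lambda$. □

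### A.4 Proof of Theorem 4.1

Drop the subscript $S$ and assume $\tau\gamma>0$, since otherwise there is nothing to prove. Put
$$\tau_{ij}=\mathrm{TV}(P_i^S,P_j^S),\qquad u_e=c_e(m_e-m_\lambda),\qquad\Gamma_{ij}(\lambda)=\|u_j-u_i\|_{L^1},$$
and let $F_{ij}(\lambda)=\mathrm{Cov}_\lambda(\mathbf 1_{A_{ij}}(S),r_\lambda^2)$.

*Step 1: one pair of environments carries both shifts.* Fix $\lambda$. Since $\sum_e\lambda_eu_e=0$, we have $u_i=\sum_j\lambda_j(u_i-u_j)$. Hence
$$\max_{i,j}\Gamma_{ij}\ge\max_i\|u_i\|_{L^1}\ge\gamma .$$
We claim that some pair has both $\tau_{ij}\ge\tau/3$ and $\Gamma_{ij}\ge\gamma/3$. Suppose not, and choose $i,j$ with $\Gamma_{ij}\ge\gamma$. Then $\tau_{ij}<\tau/3$. Every $e$ satisfies $\Gamma_{ei}\ge\gamma/2$ or $\Gamma_{ej}\ge\gamma/2$, and hence $\tau_{ei}<\tau/3$ or $\tau_{ej}<\tau/3$. The triangle inequality now gives $\tau_{ee'}<\tau$ for all $e,e'$, a contradiction.

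*Step 2: a sublevel estimate.* We recall a standard bound [3]. If $F'''\ge6c>0$ on an interval, then $\{|F|<\frac34c\eta^3\}$ has measure at most $3\eta$ in that interval. Otherwise this set contains four points with consecutive gaps of at least $\eta$. The third divided difference of $F$ at these points is at least $c$ by the mean value theorem. By Lagrange's formula, it is smaller than
$$\tfrac34c\eta^3\cdot\eta^{-3}\big(\tfrac16+\tfrac12+\tfrac12+\tfrac16\big)=c .$$

*Step 3: integration over the simplex.* For $i<j$ with $\tau_{ij}\ge\tau/3$, let
$$B_{ij}=\big\{\lambda:\ \Gamma_{ij}(\lambda)\ge\gamma/3,\ |F_{ij}(\lambda)|<\eta^3\tau\gamma^2/36\big\}.$$
By Step 1, these sets cover the event that the claimed bound fails.

Fix the weights other than $\lambda_i,\lambda_j$. Put $L=\lambda_i+\lambda_j$ and $x=\lambda_j\in(0,L)$. Apply (2) to the resulting segment, with $t=x/L$. Its total variation distance is $L\tau_{ij}$, its set $A$ is $A_{ij}$, and $\dot a-\dot c\,m_t=L(u_j-u_i)$. Therefore
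$$\partial_x^3F_{ij}\ge6\,\tau_{ij}\,\Gamma_{ij}^2,$$
and $\Gamma_{ij}$ is convex in $x$. The set $\{x:\Gamma_{ij}\ge\gamma/3\}$ thus consists of at most two intervals. Step 2 applies on each with $c=\tau\gamma^2/27$, so the section of $B_{ij}$ has length at most $6\eta$.

Given the other weights, $x$ is uniform on $(0,L)$. Moreover $\mathbb E[1/L]=k-1$, since $L=1$ for $k=2$ and $L\sim\mathrm{Beta}(2,k-2)$ otherwise. Thus $\mathbb P(B_{ij})\le6(k-1)\eta$. Summing over the at most $k(k-1)/2$ pairs finishes the proof. □

### A.5 Proof of Theorem 4.2

By Theorem 4.1, outside a set of weights of the stated probability, every $S\in\mathcal C\cap\mathcal D$ has $H_S(\lambda)\ge\eta^3\kappa/36$. Fix such a $\lambda$, and let
$$H^*(S)=\sup_{A\in\mathcal A_S}\big|\mathrm{Cov}_\lambda(\mathbf 1_A(S),r_{S,\lambda}^2)\big|.$$
Then $H^*(\mathrm{PA}(Y))=0$, while $H^*(S)>2h$ on $\mathcal C\cap\mathcal D$.

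*Estimation error.* We have
$$\mathbb E_\lambda[\widehat r_S^{\,2}\mid S]=\mathbb E_\lambda[r_{S,\lambda}^2\mid S]+(\widehat m_S(S)-m_{S,\lambda}(S))^2 .$$
Replacing the true residual by the fitted one therefore changes each population covariance and risk by at most $\rho$.

For the sampling error we use the maximal inequality for VC classes [17, Theorems 2.6.4 and 2.14.1]. For any square-integrable function $w$ of an observation,
$$\mathbb E\sup_{A\in\mathcal A_S}\big|(\mathbb P_n-P_\lambda)(w\mathbf 1_A)\big|\le C_1\|w\|_{L^2}\sqrt{v/n},$$
where $\mathbb P_n$ is the empirical measure and $C_1$ is absolute. With $w=\widehat r_S^{\,2}$, the error of the empirical covariance is
$$(\mathbb P_n-P_\lambda)(w\mathbf 1_A)-\mathbb P_n(A)\,(\mathbb P_n-P_\lambda)w-(P_\lambda w)\,(\mathbb P_n-P_\lambda)(A).$$
The expected supremum of the absolute value of each term is at most a constant times $M\sqrt{v/n}$. For a suitable $C_0$, Markov's inequality shows that, with probability at least $1-\beta$,
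$$|\widehat H(S)-H^*(S)|\le h\quad\text{and}\quad|\widehat R(S)-R_\lambda(S)|\le h\qquad\text{for all }S\in\mathcal C .$$

*Selection.* On this event, the screen keeps $\mathrm{PA}(Y)$ and removes every set in $\mathcal D$. By (1), every surviving set has empirical risk at least $\sigma^2-h$, while $\widehat R(\mathrm{PA}(Y))\le\sigma^2+h$. So $\mathrm{PA}(Y)$ passes the risk step. A surviving set that omits a parent has empirical risk at least $\sigma^2+\Delta_R-h>\sigma^2+3h$, and is removed. All remaining sets contain $\mathrm{PA}(Y)$, which is therefore the unique smallest one. □

### A.6 Proof of Theorem 4.3

Let $B=\mathbf 1\{E=1\}$ and $p=\lambda_1$, and let $X_1,X_2$ be independent standard Gaussian variables, independent of $E$. In both models, $D=X_1+aB$. The posterior probability $\pi(d)=\mathbb P(B=1\mid D=d)$ is an increasing logistic function with Lipschitz constant $a/4$. Since $\mathbb E[\pi(D)]=p$ and $\mathrm{Var}(D)\le5/4$,
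$$\mathbb E\big[(\pi(D)-p)^2\big]\le5a^2/64.\tag{3}$$
For $z\in[0,1]$, let $q_z$ be the density of $X_2+b(B_z-z)$, where $B_z\sim\mathrm{Bernoulli}(z)$ is independent of $X_2$. Put $m(d)=b\pi(d)-(b/a)d$.

*Model A.* Set $Y=X_2-(b/a)X_1$. Regressing $X_1$ on $Y$ writes $D$ as a nonzero multiple of $Y$, plus $aB$, plus independent Gaussian noise. This is a model on $E\to D\leftarrow Y$. We also have
$$Y=X_2+bB-(b/a)D .$$
The regression functions for $B=1$ and $B=0$ differ by $b$, and the mean of $D$ shifts, so Assumption 1 holds. With $\Phi$ the standard Gaussian distribution function,
$$\tau_{\{D\}}=2\Phi(a/2)-1\asymp a,\qquad \tfrac b2(1-\tau_{\{D\}})\le\gamma_{\{D\}}\le\tfrac b2 .$$
The lower bound on $\gamma_{\{D\}}$ follows by integrating the triangle inequality against the minimum of the two densities of $D$. The pooled regression function is $m$, and the residual given $D=d$ has density $q_{\pi(d)}$.

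*Model B.* Set $Y=m(D)+\epsilon$, with independent noise of density $q_p$. Since $m'\le-3b/(4a)$, minimality holds and the mean of $Y$ depends on $B$. Hence Assumption 1 holds. Moreover,
$$\Delta_R=\mathrm{Var}(m(D))\ge\frac{9b^2}{16a^2}\ge\frac9{16}ab^2 .$$
The two models have the same pooled regression functions.

*Distance between the pools.* We use the Hermite expansion familiar from moment-matching bounds for Gaussian mixtures [18]. Let $\phi$ be the standard Gaussian density and
$$M_j(z)=\mathbb E[(B_z-z)^j]=z(1-z)^j+(1-z)(-z)^j .$$
Then $M_0=1$, $M_1=0$, and $|M_j'|\le j+1$. We have $q_z/\phi=\sum_jb^jM_j(z)\mathrm{He}_j/j!$, where the Hermite polynomials $\mathrm{He}_j$ are orthogonal under $\phi$ with squared norms $j!$. Jensen's inequality gives $q_p/\phi\ge e^{-b^2p(1-p)/2}\ge e^{-1/8}$. Therefore
$$\chi^2(q_z\,\|\,q_p)\le e^{1/8}\sum_{j\ge2}\frac{b^{2j}(M_j(z)-M_j(p))^2}{j!}\le e^{1/8}b^4(z-p)^2\sum_{j\ge2}\frac{(j+1)^2}{j!}\le10\,b^4(z-p)^2 .$$
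The two models share the law of $D$, so (3) gives
$$\mathrm{KL}(P_\lambda^{\mathrm A}\,\|\,P_\lambda^{\mathrm B})\le\mathbb E\big[\chi^2(q_{\pi(D)}\,\|\,q_p)\big]\le a^2b^4 .$$
If $n\le1/(2a^2b^4)$, Pinsker's inequality bounds the total variation distance between the two sample laws by $1/2$. The parent sets are $\emptyset$ and $\{D\}$, so the two error probabilities of any estimator sum to at least $1/2$. This proves (i) and (ii).

*With labels.* Compare the means of $Y+(b/a)D$ in the groups $B=1$ and $B=0$. They differ by $b$ in Model A. In Model B they differ by $b\,\mathbb E[\pi(X_1+a)-\pi(X_1)]\in[0,b/4]$. The variances within the groups are bounded by an absolute constant, so Chebyshev's inequality gives (iii). □
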